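# Exact Information Comparisons between Generalized Linear Models and the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax lower bounds treat a canonical generalized linear model, up to constants, like a Gaussian linear model with noise variance $1/L$. Here $L$ is the largest curvature of the cumulant function on an interval containing the linear predictors. We ask whether this comparison is exact. For logistic and binomial regression, and for all infinitely divisible response families, we prove that it is: for every design and every prior whose predictors lie in the interval, the model carries no more mutual information than that linear model. For unrestricted logistic regression the noise variance is $4$, and it cannot be increased. The comparison fails for some arbitrarily small perturbations of the Gaussian family. For every family with $L<\infty$, the critical noise level for mutual information is also the threshold at which prediction lower bounds transfer, uniformly over designs and parameter sets. The main tool is a maximum principle, which yields a sharp Gaussian comparison for all Gibbs channels with Lipschitz potentials.

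## 1 Introduction

Let $M\in\mathbb R^{n\times d}$ be a fixed design with rows $m_1,\dots,m_n$. In a canonical generalized linear model (GLM), the coordinates of $X\in\mathbb R^n$ are independent given $\theta\in\mathbb R^d$, with

$$X_i\sim P_{m_i^\top\theta},\qquad P_\eta(dx)=e^{\eta x-\Phi(\eta)}\mu(dx).$$

The base measure $\mu$ is not a point mass. A scale parameter $s(\sigma)$ can be absorbed by dividing $X$ and $\Phi$ by it, so we omit it.

Fix a nondegenerate interval $J$ in the interior of $\{\Phi<\infty\}$, and assume throughout that

$$L:=\sup_{\eta\in J}\Phi''(\eta)<\infty .$$

A prior or parameter set is *admissible* if it keeps $M\theta$ in $J^n$. For logistic regression we may take $J=\mathbb R$ and $L=1/4$, and then every prior is admissible. We compare the GLM with the linear models

$$Y_t=\sqrt t\,M\theta+Z,\qquad Z\sim\mathcal N(0,I_n).$$

Lee and Courtade [1, 2] obtained minimax lower bounds for GLMs by controlling the information that $X$ carries about $\theta$ under selected priors. The response family enters their bounds only through $L$, just as it would if the data were $Y_L$. They conclude in [2] that linear models are most favorable, up to a constant, for estimation over a Euclidean ball.

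This suggests a question that involves no loss function and no unspecified constant. *Is $Y_L$ at least as informative as $X$ under every prior and every design?*

**Definition 1.** The *critical precision* $\kappa=\kappa(\Phi,J)$ is the least $t$ such that

$$I(\theta;X)\le I(\theta;Y_t)\tag{1}$$

for all $n$, $d$, $M$ and all admissible priors.

Known inequalities give $L\le\kappa\le4L$ (Section 2.1), and Lemma 9 shows that the least value is attained. The question is whether $\kappa=L$.

### 1.1 Contributions

We prove that $\kappa=L$ for binomial and infinitely divisible families, on every interval $J$. We also show that $\kappa>L$ can occur, so no argument based only on the curvature bound can prove this. We then identify $\kappa$ as the threshold for transferring prediction lower bounds from the linear model. Finally, we show that the comparison controls the joint entropy of $\theta$, but need not control the entropy of an individual predictor.

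### 1.2 Organization

Section 2 states the results and discusses earlier work. Section 3 proves the information comparisons and the counterexample. The Appendix proves the statements about risk. Logarithms are natural, and $h$ denotes differential entropy.

## 2 Main Results and Discussion

Our first result covers the standard response families.

**Theorem 2.** *If the family $(P_\eta)$ is binomial (including Bernoulli) or infinitely divisible, then $\kappa=L$. In particular, for logistic regression with any design and any prior,*

$$I(\theta;X)\le I(\theta;M\theta+2Z),\tag{2}$$

*and $2$ cannot be replaced by a larger number.*

The infinitely divisible families include the Poisson, negative binomial, gamma and inverse Gaussian families. The Bernoulli case is the delicate one. For a single predictor uniform on $\{-2a,2a\}$, formula (10) below shows that the two sides of (2) are

$$\frac{a^2}2-\frac{a^4}4+\frac{a^6}9+O(a^8)\qquad\text{and}\qquad\frac{a^2}2-\frac{a^4}4+\frac{a^6}6+O(a^8).$$

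For other families, one usually bounds $\Phi''$ through the range of the response or through strong log-concavity. Both bounds hold for $\kappa$ without loss, although $\kappa$ can exceed $L$.

**Theorem 3.**

*(a) If $\mu$ is supported on an interval of length $\ell$, then $\kappa\le\ell^2/4$.*

*(b) If the density of $\mu$ is $e^{-x^2/(2K)}$ times a log-concave function, then $\kappa\le K$.*

*(c) If $\mu(dx)=(1-\epsilon\cos4x)e^{-x^2/2}dx$ with $0<\epsilon\le1$, and $J=\mathbb R$, then $\kappa>L$.*

Inequality (2) and part (a) follow from a result that requires no linear structure. It can be viewed as a form of Hoeffding's lemma for mutual information.

**Theorem 4.** *Let $\mu$ be a nonzero $\sigma$-finite measure on a space $\mathcal X$. Let $u:\mathcal X\times\mathbb R^d\to\mathbb R$ be measurable, with $u(x,\cdot)$ $R$-Lipschitz in the Euclidean norm for every $x$, and with $e^{u(\cdot,\theta)}$ integrable. If the law of $X$ given $\theta$ is proportional to $e^{u(x,\theta)}\mu(dx)$, then for every prior,*

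$$I(\theta;X)\le I(\theta;R\theta+Z),\qquad Z\sim\mathcal N(0,I_d).$$

This applies to the exponential mechanisms of differential privacy whose scores are Lipschitz in the Euclidean norm. The choice $u(x,\theta)=-|x-\theta|$ gives an entropy inequality. If $N$ has density $e^{-|x|}/2$, and $S$ has finite variance and is independent of $N$ and $Z$, then

$$h(S+N)-h(N)\le h(S+Z)-h(Z).$$

We next turn to risk. For an observation $S$, define the Bayes and minimax prediction risks

$$\mathcal B(\pi;S)=\inf_{\hat\theta}\mathbb E\|M\hat\theta(S)-M\theta\|^2,\qquad \mathcal R(\Theta;S)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|M\hat\theta(S)-M\theta\|^2 .$$

**Theorem 5.** *Consider any family with $L<\infty$.*

*(a) Let $t>\kappa$. For every design, every admissible prior $\pi$ with finite variance, and every admissible set $\Theta$,*

$$\mathcal B(\pi;X)\ge\Big(1-\frac\kappa t\Big)\mathcal B(\pi;Y_t),\qquad \mathcal R(\Theta;X)\ge\Big(1-\frac\kappa t\Big)\mathcal R(\Theta;Y_t).$$

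*(b) Let $0<t<\kappa$. There are $c>0$ and, for all large $n$, finite sets $\Theta_n\subset J^n$ such that, with $M=I_n$,*

$$\mathcal R(\Theta_n;X)\le e^{-cn},\qquad \mathcal R(\Theta_n;Y_t)\ge cn .$$

*The same bounds hold for the Bayes risks under the uniform prior on $\Theta_n$.*

Thus prediction lower bounds for linear regression at any fixed noise variance below $4$ transfer to logistic regression, with a dimension-free factor. Above variance $4$, no uniform transfer is possible.

The entropic prediction risk of [1] is built from the conditional entropy powers of the predictors $m_i^\top\theta$. Since (1) compares joint entropies, it gives the following bound.

**Corollary 6.** *For every admissible prior with covariance $\Sigma$,*

$$I(\theta;X)\le\tfrac12\log\det(I_n+\kappa M\Sigma M^\top).$$

*If also $h(\theta)$ is finite, and $M$ has rank $d$ and no zero row, then*

$$\sum_{i=1}^ne^{2h(m_i^\top\theta\mid X)}\ge d\,\det(M^\top M)^{1/d}\,e^{2h(\theta\mid Y_\kappa)/d}.$$

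Lemmas 11 and 12 of [1] bound the Fisher information about a single predictor under a Gaussian prior, for the GLM and the linear model respectively. One might hope that (1) also holds predictor by predictor. For general priors this fails, however small the Gaussian noise is.

**Proposition 7.** *Suppose $\Phi$ is finite on $\mathbb R$ and is not quadratic. For every $t>0$ there is an admissible prior for $M=I_2$, with $\theta_1$ uniform on an interval, such that $h(\theta_1\mid X)<h(\theta_1\mid Y_t)$.*

In particular, a logistic response cannot be simulated exactly from a Gaussian observation of its predictor. So (2) is not an instance of data processing.

We leave three questions open: the supremum of $\kappa/L$ over all families, which lies in $(1,4]$; the endpoint $t=\kappa$ in Theorem 5; and the sharp precision for multinomial responses with $k\ge3$ classes, where Theorem 4 gives $1-1/k$.

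### 2.1 Related work

The closest earlier comparison valid for all priors follows from Haussler and Opper [3]. For independent $\theta,\theta'\sim\pi$ and a channel $W$, they show that

$$-\mathbb E_\theta\log\mathbb E_{\theta'}\int\sqrt{dW_\theta\,dW_{\theta'}}\ \le\ I(\pi,W)\ \le\ -\mathbb E_\theta\log\mathbb E_{\theta'}e^{-D(W_\theta\|W_{\theta'})},$$

where $I(\pi,W)$ is the mutual information. Taylor's theorem gives

$$D(P_\eta\|P_{\eta'})\le\tfrac L2(\eta-\eta')^2\qquad(\eta,\eta'\in J).\tag{3}$$

For $Y_t$, the integral on the left equals $e^{-t\|M(\theta-\theta')\|^2/8}$. Together these yield $\kappa\le4L$. Conversely, a predictor uniform on $\{\eta\pm a\}$ gives informations $\Phi''(\eta)a^2/2+o(a^2)$ and $ta^2/2+o(a^2)$, so $\kappa\ge L$. Theorem 2 closes this factor of four for the families it covers.

Minimax rates for GLMs are studied up to constants in [1, 2], by Abramovich and Grinshtein [4] under sparsity, and by Li, Yi and Neykov [5] for star-shaped subsets of a cube. Theorem 5 makes no geometric assumption and locates the threshold noise level. The information bound of Aras, Lee, Pananjady and Courtade [6] applies to general parametric families and uses average Fisher information, but it requires a log-concave prior. Corollary 6 uses a worst-case precision and allows any admissible prior with finite variance.

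Inequality (1) is the *more capable* order of Körner and Marton [7]. Aishwarya and Li [8] proved a comparison of this type between two Gaussian channels whose inputs differ by a contraction. Deshpande, Abbe and Montanari [9] compare Bernoulli and Gaussian mutual informations asymptotically, when each observation is weak.

In differential privacy, Gaussian comparisons for *pairs* of inputs are known. Cesar and Rogers [10] use Hoeffding's lemma to bound Rényi divergences of exponential mechanisms. Gopi, Lee and Liu [11] compare testing errors for strongly log-concave mechanisms. Theorems 3(b) and 4 concern arbitrary priors.

Our proofs use the I-MMSE identity of Guo, Shamai and Verdú [12]. Exchanging part of a channel for Gaussian side information is related in spirit to the adaptive interpolation of Barbier and Macris [13]. The proof of Theorem 3(b) uses a discrete form of Eldan's stochastic localization [14].

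## 3 Proofs of the Main Theorems

### 3.1 Preliminaries

Let $A\subset\mathbb R^d$ be finite. For a prior $\pi$ on $A$ and a channel $W$, let $\operatorname{mmse}(\pi,W)$ be the least mean squared error in estimating the input. Let $\operatorname{Var}(\pi)$ be the trace of the covariance of $\pi$.

Write $G_t$ for the channel $a\mapsto\mathcal N(\sqrt t\,a,I_d)$. The channel $W\otimes V$ applies $W$ and $V$ independently to the same input. By sufficiency, $G_s\otimes G_t$ is equivalent to $G_{s+t}$.

For every prior with finite variance, the I-MMSE identity [12] states that

$$I(\pi,G_t)=\frac12\int_0^t\operatorname{mmse}(\pi,G_s)\,ds.\tag{4}$$

The integrand is nonincreasing, so $I(\pi,G_t)\le t\operatorname{Var}(\pi)/2$. For priors on $A$, the integrand is jointly continuous in $(\pi,s)$. By compactness,

$$I(\pi,G_\delta)=\tfrac\delta2\operatorname{Var}(\pi)+o(\delta)\qquad\text{uniformly over priors on }A.\tag{5}$$

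For channels with input set $A$, define

$$\Delta(W,V)=\sup_\pi\,[I(\pi,W)-I(\pi,V)]\ge0 .$$

The next lemma is the classical tensorization argument for the more capable order [7, 15], allowing for errors and for dependence on earlier outputs.

**Lemma 8.** *Suppose $W$ outputs $(S_1,S_2)$, where $S_1$ is produced by $W_1$ and, given $S_1=s$, $S_2$ is produced from the same input by $W_2^s$. Then*

$$\Delta(W,V_1\otimes V_2)\le\Delta(W_1,V_1)+\sup_s\Delta(W_2^s,V_2).$$

*Proof.* Let $T_1,T_2$ be outputs of $V_1,V_2$, generated independently of each other and of $(S_1,S_2)$ given the input $\theta$. Condition on $S_1$ and apply the definition of $\Delta$ to the posterior. This gives

$$I(\theta;S_1,S_2)\le I(\theta;S_1,T_2)+\sup_s\Delta(W_2^s,V_2).$$

Conditioning on $T_2$ similarly gives $I(\theta;S_1,T_2)\le I(\theta;T_1,T_2)+\Delta(W_1,V_1)$. ∎

**Lemma 9.** *If $I(\pi,W)\le I(\pi,V)$ for all finitely supported priors, then it holds for all priors. Consequently, (1) holds for all designs and admissible priors if and only if*

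$$I(\pi,P)\le I(\pi,G_t)\quad\text{for all finitely supported }\pi\text{ on }J,\tag{6}$$

*where $P$ is the scalar channel $\eta\mapsto P_\eta$.*

*Proof.* Let $\pi_k$ be the empirical measure of $k$ independent draws from $\pi$. Writing $\pi V$ for the output law,

$$\mathbb E\,I(\pi_k,V)\le\mathbb E\int D(V_a\|\pi V)\,\pi_k(da)=I(\pi,V).$$

Let $W'$ be $W$ followed by a finite partition of its output space. The law of large numbers and bounded convergence give $\mathbb E\,I(\pi_k,W')\to I(\pi,W')$. Since $I(\pi_k,W')\le I(\pi_k,V)$, we obtain $I(\pi,W')\le I(\pi,V)$. Taking the supremum over partitions proves the first claim.

Under (6), each coordinate $X_i$ is at most as informative as the corresponding coordinate of $Y_t$, for every finitely supported admissible prior. Lemma 8 and induction give (1) for these priors. The first claim extends it to all admissible priors. The converse is the case $n=d=1$, $M=1$. ∎

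Condition (6) is closed and monotone in $t$, so it holds exactly when $t\ge\kappa$.

### 3.2 A maximum principle

We embed a channel in a compact family and consider the prior and channel that most violate the desired comparison. We then weaken the channel slightly and add a weak Gaussian observation. If this exchange loses no information to first order, there can be no violation.

**Lemma 10.** *Let $(W_z)$ be a continuous family of channels from $A$ to a fixed finite set, indexed by a compact metric space. Let $\tau(z)\ge0$ be continuous, and suppose $W_z$ does not depend on its input when $\tau(z)=0$. Suppose that for every $\pi$ and every $z$ with $\tau(z)>0$, there are $z_r\to z$, as $r\downarrow0$, such that*

$$\tau(z_r)\le(1-r)^2\tau(z),\qquad I(\pi,W_{z_r})\ge I(\pi,W_z)-r\,\tau(z)\operatorname{mmse}(\pi,W_z)-o(r).\tag{7}$$

*Then $\Delta(W_z,G_{\tau(z)})=0$ for every $z$.*

*Proof.* Fix $\epsilon>0$. Let $(\pi,z)$ maximize

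$$I(\pi,W_z)-I(\pi,G_{\tau(z)})-\epsilon\tau(z),$$

and call the maximum $\Gamma$. Suppose $\Gamma>0$. Then $\tau:=\tau(z)>0$. Set $\delta=(2r-r^2)\tau$, so that $\tau(z_r)\le\tau-\delta$.

By maximality, and because $I(\cdot,G_t)$ is nondecreasing in $t$,

$$\Delta(W_{z_r},G_{\tau-\delta})\le\Gamma+\epsilon(\tau-\delta).$$

Adjoining $G_\delta$ to both channels and applying Lemma 8 gives

$$I(\pi,W_{z_r}\otimes G_\delta)\le I(\pi,G_\tau)+\Gamma+\epsilon(\tau-\delta)=I(\pi,W_z)-\epsilon\delta.\tag{8}$$

On the other hand,

$$\begin{aligned}I(\pi,W_{z_r}\otimes G_\delta)&\overset{(a)}=I(\pi,W_{z_r})+\tfrac\delta2\operatorname{mmse}(\pi,W_{z_r})+o(r)\\&\overset{(b)}\ge I(\pi,W_z)-o(r).\end{aligned}$$

Here (a) is the chain rule, with (5) applied to each posterior. Step (b) uses (7), the expansion $\delta/2=r\tau+O(r^2)$, and continuity of the mmse in the channel.

This contradicts (8) for small $r$. Hence $\Gamma\le0$, and letting $\epsilon\downarrow0$ finishes the proof. ∎

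To verify (7), we use the following formula. For a differentiable family $W_r$ of finite channels with fixed support and output law $\bar p_r$,

$$\frac d{dr}I(\pi,W_r)=\sum_{a,x}\pi(a)\,\dot W_r(x\mid a)\log\frac{W_r(x\mid a)}{\bar p_r(x)}.\tag{9}$$

The remaining terms of the derivative vanish because probabilities sum to one.

### 3.3 Proof of Theorem 4

By Lemma 9, we may restrict the input to a finite set $A$.

**Finite output spaces.** Suppose $\mathcal X$ is finite. Let $z=(\alpha,\nu)$ range over all $\alpha\in[0,1]$ and all probability vectors $\nu$ on $\mathcal X$. Set

$$W_z(x\mid a)\propto\nu(x)e^{\alpha u(x,a)},\qquad\tau(z)=\alpha^2R^2 .$$

Allowing the base measure to vary is what lets us satisfy (7).

Fix $(\pi,z)$, and let $(\theta,X)$ have the corresponding joint law. Project $\alpha u(X,\theta)$ in $L^2$ onto the *additive* functions, those of the form $\psi(X)+\varphi(\theta)$. Write the residual as

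$$g(X,\theta)=\alpha u(X,\theta)-\psi(X)-\varphi(\theta).$$

Then $\mathbb E[g\mid X]=\mathbb E[g\mid\theta]=0$.

Take $z_r=((1-r)\alpha,\nu_r)$ with $\nu_r\propto\nu e^{r\psi}$. Clearly $\tau(z_r)=(1-r)^2\tau(z)$. For $a$ in the support of $\pi$,

$$W_{z_r}(x\mid a)\propto W_z(x\mid a)e^{-rg(x,a)}.$$

Since $\mathbb E[g\mid\theta]=0$, the derivative of $W_{z_r}$ at $r=0$ is $-gW_z$. The logarithm in (9) differs from $g$ by an additive function, and $g$ is orthogonal to all such functions. Therefore

$$\frac d{dr}I(\pi,W_{z_r})\Big|_{r=0}=-\mathbb E g^2 .$$

Moreover,

$$\mathbb Eg^2\overset{(a)}\le\alpha^2\,\mathbb E\operatorname{Var}\big(u(X,\theta)\mid X\big)\overset{(b)}\le\alpha^2R^2\operatorname{mmse}(\pi,W_z).$$

Step (a) holds because $\mathbb E[\alpha u\mid X]$ is one candidate in the projection. For (b), write each conditional variance as half the mean squared difference between two independent posterior draws, and apply the Lipschitz condition.

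This proves (7). Lemma 10 with $\alpha=1$ and $\nu\propto\mu$ gives the theorem.

**General output spaces.** Fix $a_0\in A$. The statistic $(u(X,a)-u(X,a_0))_{a\in A}$ is sufficient. It takes values in the compact set of $R$-Lipschitz functions $v:A\to\mathbb R$ with $v(a_0)=0$. Let $\nu$ be its law under $a_0$. Under $a$, its density with respect to $\nu$ is $w_a(v)=e^{v(a)}/\int e^{v(a)}d\nu$. Hence

$$I(\theta;X)=\int\sum_a\pi(a)\,w_a\log\frac{w_a}{\sum_b\pi(b)w_b}\,d\nu .$$

This expression is weakly continuous in $\nu$. Approximating $\nu$ by finitely supported measures on the same compact set completes the proof. ∎

### 3.4 Proof of Theorem 2

Since $\kappa\ge L$, it suffices to prove (6) with $t=L$. Fix a finite set $A\subset J$.

**Bernoulli responses.** If $0$ lies in the closure of $J$, then $L=1/4$. In this case apply Theorem 4 with $u(x,\eta)=(x-\frac12)\eta$.

Otherwise, by symmetry, assume $J\subset(-\infty,0)$. Let $v=\max A$. For $z=(\alpha,b)\in[0,1]\times[0,\frac12]$, let $W_z$ output $1$ with probability

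$$p(\eta)=\frac{b\,e^{\alpha(\eta-v)}}{1-b+b\,e^{\alpha(\eta-v)}}\le b,$$

and output $0$ with probability $q=1-p$. Set $\tau(z)=\alpha^2b(1-b)$. The logistic channel has $\alpha=1$ and $b=e^v/(1+e^v)$, so its value of $\tau$ is $\Phi''(v)\le L$. It remains to verify (7) when $\alpha,b>0$.

Let $c=\mathbb E[pq\,\eta]/\mathbb E[pq]$, so that $c\le v$. Define $z_r$ by subtracting $r\alpha(\eta-c)$ from the log-odds. This multiplies $\alpha$ by $1-r$ and does not increase $b$. Hence $\tau(z_r)\le(1-r)^2\tau(z)$.

The log-odds of $p$ equal $\alpha\eta$ plus a constant. By (9) and the choice of $c$,

$$\frac d{dr}I(\pi,W_{z_r})\Big|_{r=0}=-\alpha^2\,\mathbb E[pq(\eta-c)^2]=-\alpha^2\min_{c'}\mathbb E[pq(\eta-c')^2].$$

Let $a_x=\mathbb E[\eta\mid X=x]$, and take $c'=ba_1+(1-b)a_0$. By Cauchy–Schwarz,

$$pq(\eta-c')^2\le\big(b^2q+(1-b)^2p\big)\big(p(\eta-a_1)^2+q(\eta-a_0)^2\big).$$

The first factor equals $b^2+(1-2b)p$, which is at most $b(1-b)$ because $p\le b\le\frac12$. The second factor has expectation $\operatorname{mmse}(\pi,W_z)$. This proves (7), and Lemma 10 applies.

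**Binomial responses.** A binomial response is a sum of $N$ independent Bernoulli responses, and its curvature is $N$ times as large. The claim follows from Lemma 8 and data processing.

**Infinitely divisible responses.** We use the following lemma.

**Lemma 11.** *Suppose that for every $\epsilon>0$, a draw from $P_\eta$ can be realized as a fixed function of variables $S_1,\dots,S_N$. Suppose the conditional laws $Q^{s}_{j,\eta}$ of $S_j$, given the earlier values $s$, satisfy*

$$D(Q^s_{j,\eta}\|Q^s_{j,\eta'})\le\tfrac{b_j}2(\eta-\eta')^2\qquad(\eta,\eta'\in J),$$

*with constants $b_j\le\epsilon$ and $\sum_jb_j\le K+\epsilon$. Then $\kappa\le K$.*

*Proof.* For any prior on a finite set $A\subset J$,

$$I(\pi,Q_j^s)\le\mathbb E\,D(Q^s_{j,\eta}\|Q^s_{j,\mathbb E\eta})\le\tfrac{b_j}2\operatorname{Var}(\pi).$$

By (5), $\Delta(Q_j^s,G_{b_j})\le b_j\,\omega(\epsilon)$, where $\omega$ depends only on $A$ and tends to $0$ with $\epsilon$. Lemma 8 and data processing give

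$$\Delta(P,G_{K+\epsilon})\le(K+\epsilon)\,\omega(\epsilon).$$

Letting $\epsilon\downarrow0$ proves (6) with $t=K$. ∎

If the family is infinitely divisible, the exponential tilts of an $N$-th convolution root form a family with cumulant function $\Phi/N$. A draw from $P_\eta$ is the sum of $N$ independent draws from this family. By (3), Lemma 11 applies with $b_j=L/N$. This completes the proof of Theorem 2. ∎

### 3.5 Proof of Theorem 3

**(a)** Apply Theorem 4 with $u(x,\eta)=(x-x_0)\eta$, where $x_0$ is the midpoint of the interval. Then apply Lemma 9.

**(b)** Let $X\sim P_\eta$. Put $S_j=\sqrt\delta X+Z_j$ for $j<N$, with independent standard normal $Z_j$, and put $S_N=X$. Define $K_j=(K^{-1}+j\delta)^{-1}$.

Given $(S_1,\dots,S_j)=s$ with $j<N$, the laws $P^s_\eta$ of $X$ form an exponential family in $\eta$. Each has density $e^{-x^2/(2K_j)}$ times a log-concave function. Any such law $Q$ has variance at most $K_j$ [16], and satisfies the transport inequality $W_2^2(\cdot,Q)\le2K_jD(\cdot\|Q)$ [17]. Therefore

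$$D(P^s_\eta\|P^s_{\eta'})\le\tfrac{K_j}2(\eta-\eta')^2,\qquad W_2^2(P^s_\eta,P^s_{\eta'})\le K_j^2(\eta-\eta')^2.$$

Couple these two laws optimally. By joint convexity of relative entropy, the divergence between the resulting laws of $\sqrt\delta X+Z$ is at most $\frac\delta2W_2^2$. So the divergence condition of Lemma 11 holds with

$$b_j=\delta K_{j-1}^2\quad(j<N),\qquad b_N=K_{N-1}.$$

Finally,

$$\sum_{j<N}b_j\le\delta K^2+\int_0^\infty\frac{ds}{(K^{-1}+s)^2}=\delta K^2+K.$$

Taking $\delta$ small and then $N$ large meets the remaining conditions of Lemma 11.

**(c)** Let $P_0$ be symmetric with all exponential moments finite, and let $\eta$ be uniform on $\{\pm a\}$. The output law is proportional to $\cosh(ax)P_0(dx)$. Hence

$$I(\eta;X)=\frac{\mathbb E_0F(aX)}{\mathbb E_0\cosh(aX)},\qquad F(y)=y\sinh y-\cosh y\,\log\cosh y .$$

We have $F(y)=y^2/2+y^6/144+O(y^8e^{|y|})$. With $e_k=\mathbb E_0X^k$, the coefficient of $a^6$ in $I(\eta;X)$ is therefore $(e_6-3e_2e_4+18e_2^3)/144$. In terms of the cumulants $c_k=\Phi^{(k)}(0)$,

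$$I(\eta;X)=\frac{c_2a^2}2-\frac{c_2^2a^4}4+\Big(\frac{c_2^3}6+\frac{c_6+12c_2c_4}{144}\Big)a^6+O(a^8).\tag{10}$$

The channel $G_{c_2}$ corresponds to $c_4=c_6=0$. It thus suffices to show that $L=c_2$ and $c_6+12c_2c_4>0$.

For the stated base measure,

$$\Phi(\eta)=\eta^2/2+\log(1-\epsilon e^{-8}\cos4\eta)+\text{const}.$$

Choose $\rho\in(0,e^{-8}]$ with $2\rho/(1+\rho^2)=\epsilon e^{-8}$. Expanding $\log|1-\rho e^{4i\eta}|^2$ in powers of $\rho$ gives

$$\Phi''(\eta)=1+32\sum_{k\ge1}k\rho^k\cos4k\eta .$$

Hence $L=\Phi''(0)=c_2<4/3$. Also,

$$c_4=-512\sum_kk^3\rho^k,\qquad c_6=8192\sum_kk^5\rho^k\ge16|c_4|>12c_2|c_4|.$$

So (6) fails at $t=L$ for small $a$, and $\kappa>L$. ∎

## 4 Appendix

### 4.1 Proof of Theorem 5

**(a)** Generate $X$ and $Y_t$ independently given $\theta$. Then

$$\begin{aligned}\tfrac t2\,\mathcal B(\pi;X)&\overset{(i)}\ge I(\theta;Y_t\mid X)\\&\overset{(ii)}\ge I(\theta;Y_t)-I(\theta;Y_\kappa)\\&\overset{(iii)}\ge\tfrac{t-\kappa}2\,\mathcal B(\pi;Y_t).\end{aligned}$$

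Step (i) applies (4) to the posterior of $M\theta$ given $X$. Step (ii) uses $I(\theta;Y_t\mid X)=I(\theta;X,Y_t)-I(\theta;X)$ and the definition of $\kappa$. Step (iii) uses (4) and the monotonicity of its integrand. This is the Bayes bound.

For the minimax bound, assume $r:=\mathcal R(\Theta;X)/(1-\kappa/t)$ is finite. Fix $\theta_0\in\Theta$ and $\epsilon>0$. For finite $F\subset\Theta$ containing $\theta_0$, let $C_F$ be the set of estimators of $M\theta$ from $Y_t$ that take values in the range of $M$ and have risk at most $r+\epsilon$ on $F$.

The Bayes bound and the minimax theorem for finite parameter sets show that $C_F$ is nonempty. It is convex and bounded in $L^2$ of the law of $Y_t$ under $\theta_0$. It is closed by Fatou's lemma, because the Gaussian laws are mutually absolutely continuous.

The sets $C_F$ are therefore weakly compact, and they have the finite intersection property. An estimator in their intersection shows that $\mathcal R(\Theta;Y_t)\le r+\epsilon$. Now let $\epsilon\downarrow0$.

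**(b)** By Lemma 9, there are a prior $\pi$ on a finite set $A\subset J$ and a number $\rho$ with

$$I(\pi,G_t)<\rho<I(\pi,P).$$

Choose a finite quantization of the output of $P$ that preserves the second inequality. For all large $n$, the constant-composition coding theorem [15, Chapter 10] gives a set $\Theta_n\subset A^n$ of at least $e^{n\rho}$ words. The words share an empirical distribution $\pi_n\to\pi$, and their maximal decoding error is at most $e^{-c_1n}$ for some $c_1>0$. Thus

$$\mathcal R(\Theta_n;X)\le n\operatorname{diam}(A)^2e^{-c_1n}.$$

Let $\theta$ be uniform on $\Theta_n$. Subadditivity over coordinates and concavity in the prior give $I(\theta;Y_t)\le nI(\pi_n,G_t)$. Hence, for some $c_2>0$ and all large $n$,

$$\sum_iH(\theta_i\mid Y_t)\ge H(\theta\mid Y_t)\ge c_2n.$$

By Fano's inequality and concavity, every $A^n$-valued estimator errs in at least $c_3n$ coordinates on average, for some $c_3>0$.

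Round an arbitrary estimator coordinatewise to the nearest point of $A$. Each wrong coordinate then implies a squared error of at least $\xi^2/4$, where $\xi$ is the smallest gap in $A$. So the Bayes risk under $Y_t$ is at least $c_3\xi^2n/4$. Since Bayes risk is at most minimax risk, all the claims follow. ∎

### 4.2 Proof of Corollary 6

The first claim is (1) combined with the maximum entropy bound for $Y_\kappa$.

For the second, set $\xi=(M^\top M)^{1/2}\theta$, and write $(M^\top M)^{-1/2}m_i=\sqrt{\ell_i}\,u_i$ with $\|u_i\|=1$. Then $\sum_i\ell_iu_iu_i^\top=I_d$ and $\sum_i\ell_i=d$. For such vectors, the entropic Brascamp–Lieb inequality [18] states that $h(\xi)\le\sum_i\ell_ih(u_i^\top\xi)$.

Apply it conditionally on $X$, and use Jensen's inequality:

$$\sum_ie^{2h(m_i^\top\theta\mid X)}=\sum_i\ell_i\,e^{2h(u_i^\top\xi\mid X)}\ge d\,e^{2h(\xi\mid X)/d}.$$

Finally, $h(\xi\mid X)=h(\theta\mid X)+\frac12\log\det(M^\top M)$, and $h(\theta\mid X)\ge h(\theta\mid Y_\kappa)$ by (1). ∎

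### 4.3 Proof of Proposition 7

After a shift, assume that $0$ is interior to $J$ and that $\mu=P_0$. Let $\gamma=\mathcal N(0,1)$. The scalar channels $P$ and $G_t$ have densities

$$w_\eta(x)=e^{\eta x-\Phi(\eta)},\qquad g_\eta(y)=e^{\sqrt t\eta y-t\eta^2/2}$$

with respect to $\mu$ and $\gamma$. Write $w_\nu=\int w_\eta\,\nu(d\eta)$, and define $g_\nu$ likewise.

We claim that there is a fair sign $U$, jointly distributed with a finitely supported $\eta\in J$, such that the outputs $X,Y$ of these channels satisfy $I(U;X)>I(U;Y)$. Suppose not.

Take a finite set $A\subset J$ containing $0$, a prior $\pi$ with full support on $A$, and a signed measure $\nu$ on $A$ of total mass zero. Given $U$, let $\eta$ have law $\pi+\epsilon U\nu$. The ratios $w_\nu/w_\pi$ and $g_\nu/g_\pi$ are bounded, so we may expand both informations to second order in $\epsilon$. This gives

$$\int\frac{w_\nu^2}{w_\pi}\,d\mu\le\int\frac{g_\nu^2}{g_\pi}\,d\gamma\le\frac1{\pi(0)}\iint e^{t\eta\eta'}\nu(d\eta)\,\nu(d\eta').$$

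Let $\pi$ tend to the point mass at $0$. Then take $\nu$ to be a $k$-th finite difference quotient at $0$, and let its step tend to zero. Two applications of Fatou's lemma yield

$$\int q_k^2\,d\mu\le t^kk!,\qquad q_k(x):=\partial_\eta^kw_\eta(x)\big|_{\eta=0}.$$

Therefore $C:=\sum_{k\ge0}q_k(x_0)^2/((2t)^kk!)$ is finite at some $x_0$. By Cauchy–Schwarz, $f(z)=\sum_kq_k(x_0)z^k/k!$ is entire, and $|f(z)|^2\le Ce^{2t|z|^2}$.

Near $0$ we have

$$f(z)\int e^{zx}\mu(dx)=e^{zx_0}.$$

Both sides are entire, because $\Phi$ is finite on $\mathbb R$. The identity thus holds on $\mathbb C$, and $f$ has no zeros. By Hadamard's factorization theorem, $f$ is the exponential of a polynomial of degree at most two. Then $\Phi$ is quadratic, a contradiction. This proves the claim.

Take $(U,\eta)$ as in the claim, and let $V$ be uniform on $[-1,1]$ and independent of them. Set $\theta_1=\epsilon(U+V)$ and $\theta_2=\eta$. Then $\theta_1$ is uniform on $[-2\epsilon,2\epsilon]$ and determines $U$ almost surely. By the chain rule and (4),

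$$I(\theta_1;X)\ge I(U;X_2),\qquad I(\theta_1;Y_t)\le I(U;(Y_t)_2)+2t\epsilon^2.$$

For small $\epsilon$, the prior is admissible and $I(\theta_1;X)>I(\theta_1;Y_t)$. This is the required entropy inequality. ∎
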